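# BOUNDED RELATIVE VALUES CONVERGE GEOMETRICALLY IN RANDOMLY PERTURBED NONSTATIONARY MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

General bounds on the horizon needed in an undiscounted nonstationary Markov decision problem have rested on ergodicity of the transition matrices. We show that ergodicity need not be assumed when the rewards contain independent shocks, however small. Take an arbitrary nonstationary problem with $N$ states and discount factor $\alpha\le1$. Add to the reward of each state in each period an independent normal shock with standard deviation $\sigma>0$, known to the decision-maker. If the relative values are bounded by $D$, in the sense of an exponential moment, then they converge almost surely as the horizon recedes. With $n$ periods of lookahead the mean error is at most $6D\exp(-c\sigma^2n/(ND^2))$, where $c$ is an absolute constant. For even $N$ and $D\ge6\sigma\sqrt{\log N}$, only the value of $c$ can be improved in the exponent. When $\alpha$ is at or near 1, the optimal transition matrices forget the initial state at a rate of the same order. For $\alpha=1$ and bounded unperturbed rewards, either convergence in mean is geometric, uniformly in the starting period, or the largest mean spread of the $n$-period values grows at least like $\sigma\sqrt{n/N}$. The proofs cover other shocks with a smooth component; for uniform shocks the worst-case horizon is of order $N^2D^2/\sigma^2$. Under further assumptions we treat policy convergence, discount factors slightly above 1 and, without a rate, compact state spaces.

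## 1. Introduction

How far ahead must one forecast in a decision problem whose data change over time? Decisions depend on the future only through the relative values of the states, so the answer is set by the rate at which relative values converge as the horizon recedes. Morton and Wecker [16], extending White [20] and using ideas of Hajnal [9], bounded this rate by the product of the discount factor and a coefficient of ergodicity. Their bounds remain useful when discounting is weak or absent.

The ergodicity, however, has to be assumed. In [16] it is a condition on all products formed from a set of optimal transition matrices. Later work on nonstationary problems uses weak ergodicity or Doeblin coefficients [2], [10], or discounting and monotone structure [6]. Reachability has been used to prove average optimality [19]. Recent bounds through the joint spectral radius [13] again concern all products. For finite stationary problems, convergence is geometric whenever it occurs [17], but that argument needs stationarity.

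Conditions on all products fail in simple models. It is enough that a firm can stay indefinitely with either of two technologies. Nor can the conditions simply be dropped: §6 gives a two-state problem whose relative values stay bounded and oscillate forever.

We prove that such failures are exceptional. The transition probabilities and rewards may vary arbitrarily over time, and only the rewards are perturbed, in the manner of smoothed analysis [18]. The central result is that, under independent shocks with a smooth component, *bounded relative values converge geometrically*. For normal shocks the horizon needed in the worst case is of order

$$ND^2/\sigma^2 .$$

Ergodicity of the optimal chain is part of the conclusion when $\alpha$ is at or near 1. Boundedness can be checked in advance from a reachability condition.

Noise is known to cause loss of memory in related settings. Mairesse [14] and Merlet [15] study max-plus matrix products, which correspond to deterministic transitions; Merlet shows that memory loss is generic for i.i.d. matrices. Exponential convergence is known for randomly forced Burgers and Hamilton–Jacobi equations [8], [12]. In these works the law of the data does not change over time. For arbitrary sequences of *linear* maps with noise of size $\epsilon$ in the entries, gaps between Lyapunov exponents are bounded below in [4], and by a multiple of $\epsilon^2$ in [5]. We know of no earlier result of this kind for arbitrary sequences of dynamic programming operators.

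The underlying heuristic is due to Imry and Ma [11]. If the optimal trajectories from two states remain apart for $n$ periods, they collect different shocks, and their values should differ by at least about $\sigma\sqrt{n/N}$. This is impossible once that quantity exceeds $D$. The difficulty is that the trajectories are chosen in response to the shocks. The variance method of Aizenman and Wehr [1], and its quantitative form in [7], control averages whose weights are fixed in advance. We need random weights. We therefore reveal the shocks backward in time, so that the direction in which a terminal error reaches period $t$ is known before the shock of period $t$. By convexity, the effect of a large displacement in that direction is a bounded supermartingale, and the variance method can be applied to it.

The model is set out in §2. In §3, Theorem 1 bounds the memory of the optimal chain by the size of the relative values. In §4, Theorem 2 derives geometric convergence, uniqueness and ergodicity, and Theorem 3 treats $\alpha>1$. In §5, Theorem 4 gives necessary and sufficient conditions, and Theorem 5 treats policies. Theorem 6 in §6 shows that the rate is sharp. Theorem 7 in §7 extends convergence to compact state spaces.

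## 2. The Model

This section defines the problem, the admissible shocks and the meaning of boundedness.

1. The periods are $t=0,1,2,\ldots$ and the states are $1,\ldots,N$, with $N\ge2$. For $x\in R^N$, $|x|$ is the max norm, $\mathrm{sp}(x)=\max_i x(i)-\min_i x(i)$, and $\dot x=x-x(N)$. A scalar added to a vector is added to each component.

2. In state $i$ and period $t$, an action $z$ is chosen from a compact metric space $Z_t(i)$. The reward $q_{it}(z)$ and transition row $P_{it}(z)$ are nonrandom and continuous in $z$. Their dependence on $t$ is unrestricted.

3. Put $(T_tx)(i)=\max_z\{q_{it}(z)+P_{it}(z)x\}$. Fix a Borel choice of maximizers depending only on $\dot x$, and let $Q_t(x)$ be its transition matrix. Then
$$T_t\text{ is monotone},\qquad T_t(x+c)=T_tx+c\quad(c\in R),\qquad T_t(x+w)\ge T_tx+Q_t(x)w. \tag{1}$$
Thus $T_t$ has convex components and is nonexpansive for both $|\cdot|$ and $\mathrm{sp}$. Theorems 1–4 use only (1).

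4. A random shock $\xi_t(i)$ is added to the reward in state $i$ and period $t$. The shocks are drawn before the problem is solved and, like the other data, are known up to the horizon. The symbols $E$ and $\Pr$ refer to this draw.

5. For discount factor $\alpha>0$, horizon $n$ and terminal vector $u$, the optimal values are
$$v_n^n(u)=u,\qquad v_t^n(u)=\xi_t+T_t(\alpha v_{t+1}^n(u))\quad(t<n).$$
We write $v_t^n=v_t^n(0)$, and $\dot v_t^*=\lim_n\dot v_t^n$ when the limit exists. The optimal transition matrix from period $t$ to period $n$ is
$$\Pi_t^n(u)=Q_t(\alpha v_{t+1}^n(u))\cdots Q_{n-1}(\alpha v_n^n(u)).$$
Induction on (1) gives
$$v_t^n(u+w)\ge v_t^n(u)+\alpha^{n-t}\,\Pi_t^n(u)w. \tag{2}$$

6. The infinite horizon equations are $x_t+g_t=\xi_t+T_t(\alpha x_{t+1})$, with $x_t(N)=0$ and $g_t$ scalar. A solution is *regular* if $\liminf_t\mathrm{sp}(x_t)<\infty$. This includes the bounded solutions considered in [16].

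DEFINITION 1. A probability density $f$ on $R^N$ is *$J$-smooth* if
$$\int\Big(\sqrt{f(x-a)}-\sqrt{f(x)}\Big)^2dx\le J|a|^2/4\qquad\text{for all }a\in R^N .$$
The shocks are of *type $(J,p)$*, $0<p\le1$, if the vectors $\xi_t$ are independent and the law of each is a mixture of a $J$-smooth density, with weight $p$, and an arbitrary law. Both may depend on $t$.

EXAMPLE. Let $g$ be a density on the line, with $\sqrt g$ absolutely continuous and Fisher information $I=4\int((\sqrt g)')^2$. Then $\int\sqrt{g(x-a)g(x)}\,dx\ge1-Ia^2/8$. These integrals multiply over coordinates, so the product of $N$ copies of $g$ is $NI$-smooth. In particular:

(a) *Normal shocks*, meaning independent $\xi_t(i)$ with mean 0 and variance $\sigma^2$, are of type $(N/\sigma^2,1)$.

(b) *Uniform shocks*, meaning independent $\xi_t(i)$ uniform on $[0,\sigma]$, are of type $(64N^2/\sigma^2,\frac12)$. To see this, let $\chi$ be the trapezoid on $[0,\sigma]$ that rises from 0 to 1 over a distance $\sigma/(4N)$ from each end. Put $b=\int\chi^2/\sigma\ge1-1/(2N)$ and $g=\chi^2/(b\sigma)$. Then $I\le64N/\sigma^2$, the uniform density dominates $bg$, and $b^N\ge\frac12$.

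Consequently, independent shocks whose densities have a common positive lower bound on cubes of a common size are of some type $(J,p)$.

DEFINITION 2. The relative values are *bounded by $D$* if $E\exp(\mathrm{sp}(v_t^n)/D)\le e$ for all $t\le n$.

This holds if $\mathrm{sp}(v_t^n)\le D$ surely, and it implies $E\,\mathrm{sp}(v_t^n)\le D$. A standard reachability argument gives a sufficient condition.

OBSERVATION 1. *Suppose there are $k\ge1$ and $\delta>0$ with the following property. For all $t,i,i'$ and every policy started from state $i$ in period $t$, some policy started from $i'$ makes the two state distributions $\mu,\mu'$ in period $t+k$ satisfy $\sum_j\min(\mu_j,\mu'_j)\ge\delta$. Let $R_t$ be the range of $q_{it}(z)+\xi_t(i)$ over $i$ and $z$.*

(a) *If $\alpha\le1$ and $Ee^{R_t/M}\le e$ for all $t$, the relative values are bounded by $kM/\delta$.*

(b) *If $\alpha>1$, $\alpha^k(1-\delta)<1$ and $R_t\le M$ surely, then $\mathrm{sp}(v_t^n)\le k\alpha^kM/(1-\alpha^k(1-\delta))$.*

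PROOF. Compare an optimal policy from the best state with the matching policy from the worst. This gives
$$\mathrm{sp}(v_t^n)\le\sum_{j<k}\alpha^jR_{t+j}+\alpha^k(1-\delta)\,\mathrm{sp}(v_{t+k}^n),$$
where the last term is absent if $t+k>n$. Iteration gives (b). In case (a) it gives $\mathrm{sp}(v_t^n)\le\sum_{j\ge0}(1-\delta)^{\lfloor j/k\rfloor}R_{t+j}$. The weights sum to $k/\delta$, and Jensen's inequality applies. Q.E.D.

REMARK. The outer diameter condition of [16] requires overlap for *every* pair of products. Here the second policy may be *chosen*. For instance, a deterministic problem in which any state can reach any state in exactly $k$ periods has $\delta=1$.

## 3. An Inequality Linking Ergodicity to Relative Values

Throughout this section $\alpha=1$, the shocks are independent, and each $\xi_t$ either is constant or has a $J$-smooth density. In the second case we call period $t$ *active*. We first give two lemmas. Lemma 1 is a discrete form of coupling by change of measure (see [3]), and Lemma 2 is the Cramér–Rao inequality.

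LEMMA 1. *Suppose at least $m\ge1$ of the periods $0,\ldots,t-1$ are active. Let $\rho:R^N\to[0,1]$ be Borel and unchanged by adding constants. Then for all $x,x'$,*
$$\big|E\rho(v_0^t(x))-E\rho(v_0^t(x'))\big|\le\tfrac14\,\mathrm{sp}(x-x')\sqrt{J/m}.$$

PROOF. After adding a constant to $x'$ we may assume $|x-x'|=\delta\equiv\mathrm{sp}(x-x')/2$. Select $m$ active periods. We define new shocks $\xi'_s=\xi_s+a_s$ for $s=t-1,\ldots,0$. Let $x_s$ be the values computed from $x$ with the old shocks, and $x'_s$ those computed from $x'$ with the new ones. If $s$ is the $k$th smallest selected period, put
$$a_s=(T_sx_{s+1}-T_sx'_{s+1})/k .$$
Otherwise put $a_s=0$. By backward induction, $|x_{s+1}-x'_{s+1}|\le k\delta/m$ at the $k$th selected period. Hence $|a_s|\le\delta/m$ and $x_0=x'_0$.

The vector $a_s$ depends only on $\xi_{s+1},\ldots,\xi_{t-1}$, and these can be recovered from $\xi'_{s+1},\ldots,\xi'_{t-1}$. Given the latter, $\xi'_s$ therefore has the law of $\xi_s$ translated by $a_s$. Let $f$ and $f'$ be the joint densities of the old and new active shocks. Integrating over the periods in increasing order and using Definition 1,
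$$\int\sqrt{ff'}\ \ge\ \big[(1-J\delta^2/(8m^2))^+\big]^m\ \ge\ 1-J\delta^2/(8m).$$
The total variation distance between $f$ and $f'$ is at most $(2-2\int\sqrt{ff'})^{1/2}\le\frac12\delta\sqrt{J/m}$. Since $x_0=x_0'$, the lemma follows. Q.E.D.

LEMMA 2. *If $\xi$ has a $J$-smooth density $f$, and $g$ is bounded and continuous, then*
$$\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}\big|Eg(\xi+\epsilon a)-Eg(\xi)\big|\le|a|\sqrt{J\,\mathrm{Var}\,g(\xi)}.$$

PROOF. Assume $Eg(\xi)=0$, and let $f_\epsilon$ be the density of $\xi+\epsilon a$. Then
$$\Big|\int g\,(f_\epsilon-f)\Big|\le\big\|\sqrt{f_\epsilon}-\sqrt f\big\|_2\Big(\big\|g\sqrt{f_\epsilon}\big\|_2+\big\|g\sqrt f\big\|_2\Big).$$
The first factor is at most $\epsilon|a|\sqrt J/2$. The second tends to $2\sqrt{\mathrm{Var}\,g(\xi)}$. Q.E.D.

Now fix a horizon $L$, a terminal vector $u$ and a number $S>0$. Write $v_t=v_t^L(u)$, and from here on let
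$$\rho(x)=\min(1,\mathrm{sp}(x)/S).$$
Let $\mathcal F_t$ be generated by $\xi_t,\ldots,\xi_{L-1}$. Conditional expectations are taken by integrating out the earlier shocks.

DEFINITION 3. A sequence $w_L,\ldots,w_0$ in $[0,1]^N$ is a *variation* if $w_L$ is nonrandom and, for each $t<L$, $w_t$ is $\mathcal F_{t+1}$-measurable and
$$T_t(v_{t+1}+\theta w_{t+1})\ge T_tv_{t+1}+\theta w_t\qquad\text{for }\theta=\pm S. \tag{3}$$

EXAMPLE. Let $w\in[0,1]^N$. The *tangent* sequence $w_t=\Pi_t^L(u)w$ is a variation, by (1). For $0<K\le S$, so is the *secant* sequence $w_t=(v_t^L(u+Kw)-v_t)/K$. Indeed, $\xi_t$ cancels in this difference, and a convex function lies above its secant line outside the interval $(0,K)$.

THEOREM 1. *If at least $2m\ge2$ of the periods $0,\ldots,L-1$ are active, every variation satisfies*
$$E\,\mathrm{sp}(w_0)\le\tfrac32S\sqrt{J/m}+4E\rho(v_0). \tag{4}$$

PROOF. *Step 1.* For real $\theta$ define the vector
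$$G_t^\theta=v_0^t(v_t+\theta w_t)-v_0 .$$
Since $v_0^t(v_t)=v_0$, its components lie between 0 and $\theta$ and are convex in $\theta$. For $\theta=\pm S$, (3) and monotonicity give
$$\theta w_0=G_0^\theta\le G_1^\theta\le\cdots\le G_L^\theta. \tag{5}$$
Thus $\max_i\theta w_0(i)\le G_t^\theta(N)+\mathrm{sp}(G_t^\theta)$. Adding the two cases,
$$S\,\mathrm{sp}(w_0)\le\big[G_t^S(N)+G_t^{-S}(N)\big]+\mathrm{sp}(G_t^S)+\mathrm{sp}(G_t^{-S}). \tag{6}$$
We shall average (6) over the set $I$ of the last $m$ active periods.

*Step 2.* Let $t\in I$ and $\theta=\pm S$. Because $\mathrm{sp}(G_t^\theta)\le S$,
$$\mathrm{sp}(G_t^\theta)/S\le\rho(v_0^t(v_t+\theta w_t))+\rho(v_0).$$
Given $\mathcal F_t$, the vectors $v_t$ and $w_t$ are fixed, and at least $m$ active periods precede $t$. Lemma 1, applied to $v_t+\theta w_t$ and $v_t$, yields
$$E\,\mathrm{sp}(G_t^\theta)/S\le2E\rho(v_0)+\tfrac14S\sqrt{J/m}. \tag{7}$$

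*Step 3.* Put $\psi_t(\theta)=E[G_t^\theta(N)\mid\mathcal F_{t+1}]$. This function is convex and vanishes at 0. With $\psi_t'$ denoting its right derivative,
$$\psi_t(S)+\psi_t(-S)\le S\big[\psi_t'(S)-\psi_t'(-S)\big]. \tag{8}$$
Fix $\theta=\pm S$ and let $X_t=E[G_t^\theta(N)\mid\mathcal F_t]$. Given $\mathcal F_{t+1}$, the vectors $y=T_tv_{t+1}$ and $w=w_t$ are fixed, and $X_t=g(\xi_t)$, where
$$g(x)=E\big[v_0^t(y+x+\theta w)(N)-v_0^t(y+x)(N)\big].$$
This expectation is over $\xi_0,\ldots,\xi_{t-1}$. The function $g$ is bounded, continuous and unchanged by adding constants. Integrating over $\xi_t$ as well,
$$Eg\big(\xi_t+\epsilon(w-\tfrac12)\big)=\psi_t(\theta+\epsilon)-\psi_t(\epsilon).$$
As $|w-\frac12|\le\frac12$, Lemma 2 gives, for $t\in I$,
$$|\psi_t'(\theta)-\psi_t'(0)|\le\tfrac12\sqrt{J\,\mathrm{Var}(X_t\mid\mathcal F_{t+1})}. \tag{9}$$

*Step 4.* Put $Y_t=\max(\theta,0)-X_t$, which lies in $[0,S]$. By (5), $E[Y_t\mid\mathcal F_{t+1}]\ge Y_{t+1}\ge0$. Therefore
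$$\sum_{t<L}E\,\mathrm{Var}(X_t\mid\mathcal F_{t+1})\le\sum_{t<L}\big(EY_t^2-EY_{t+1}^2\big)\le S^2 .$$
By (9) and the Cauchy–Schwarz inequality, the average over $I$ of $E|\psi_t'(\theta)-\psi_t'(0)|$ is at most $\frac12S\sqrt{J/m}$, for either sign of $\theta$. By (8), the expectation of the bracket in (6) then has average at most $S^2\sqrt{J/m}$. Combining this with (7) gives (4). Q.E.D.

Taking the tangent variation and optimizing over $S$ gives a bound that needs no assumption on the transition matrices or on boundedness.

COROLLARY 1.1. *Under the hypothesis of Theorem 1, for all $u$ and $w$,*
$$E\,\mathrm{sp}(\Pi_0^L(u)w)\le5\,(J/m)^{1/4}\big(E\,\mathrm{sp}(v_0^L(u))\big)^{1/2}\,\mathrm{sp}(w).$$

## 4. Geometric Convergence, Infinite Horizon Equations

We first carry Theorem 1 over to shocks of type $(J,p)$ and discount factors near 1. We then apply it to successive blocks of periods.

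LEMMA 3. *Let the shocks be of type $(J,p)$, let $L\ge6/p$ be an integer, and let $|\log\alpha|\le1/(5L)$. Fix $t$ and $S>0$. Write $F(u)=v_t^{t+L}(u)$, $\Pi(u)=\Pi_t^{t+L}(u)$ and*
$$\eta=S\sqrt{J/(pL)}+4/(pL)+E\,\mathrm{sp}(F(0))/S .$$
*If $\mathrm{sp}(u)\le S$, $w\in[0,1]^N$ and $0<K\le S/2$, then*

(a) $E\rho(F(u))\le\eta$,

(b) $E\,\mathrm{sp}(\Pi(u)w)\le9\eta$,

(c) $E\,\mathrm{sp}(F(u+Kw)-F(u))\le9\eta\,\alpha^LK$.

PROOF. Take $t=0$. The vectors $\alpha^sv_s^L(u)$ obey the undiscounted recursion with maps $x\mapsto\alpha^sT_s(\alpha^{-s}x)$, shocks $\alpha^s\xi_s$ and terminal vector $\alpha^Lu$. This rescaling preserves (1), the optimal matrices and the value in period 0. The new shocks are of type $(3J/2,p)$, since $e^{2/5}<3/2$. Also $\alpha^L<4/3$.

Generate each shock by first tossing a coin to select its mixture component. Condition on the coins and on the shocks drawn from the arbitrary component. We are then in the setting of §3. By Chebyshev's inequality, at least $pL/2\ge3$ periods are active, except with probability at most $4/(pL)$. When they are, we may take $m\ge pL/6$, so that $\sqrt{3J/(2m)}\le3\sqrt{J/(pL)}$.

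Lemma 1 now gives
$$E\rho(F(u))\le E\rho(F(0))+S\sqrt{J/(pL)}+4/(pL)\le\eta .$$
Theorem 1 gives, for any variation of the rescaled problem,
$$E\,\mathrm{sp}(w_0)\le\tfrac92S\sqrt{J/(pL)}+4/(pL)+4\eta\le9\eta .$$
The tangent variation yields (b). The secant variation with step $\alpha^LK\le S$ yields (c). Q.E.D.

Given $J,p,D$, we define
$$L=\big\lceil(2000+4\cdot10^9JD^2)/p\big\rceil,\qquad\lambda=2^{-1/L},\qquad
\beta=\begin{cases}\alpha\lambda&\text{if }\alpha\ge e^{-1/(5L)},\\ \alpha&\text{otherwise.}\end{cases} \tag{10}$$
The numerical constants have not been optimized. Note that $\beta\le e^{-1/(5L)}$ for every $\alpha\le1$. The Hajnal measure of a transition matrix [9], [16] is $h(P)=\frac12\max_{i,i'}\sum_j|P_{ij}-P_{i'j}|$.

THEOREM 2. *Let $0<\alpha\le1$, let the shocks be of type $(J,p)$, and let the relative values be bounded by $D$.*

(a) *The limits $\dot v_t^*$ exist almost surely, and*
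$$E\,\mathrm{sp}(v_t^n-\dot v_t^*)\le6D\beta^{\,n-t}\qquad\text{for all }t\le n.$$
*Almost surely, $\dot v_t^n-\dot v_t^*=O(\gamma^n)$ for every $t$ and every $\gamma>\beta$.*

(b) *Almost surely, $(\dot v_t^*)$ is the unique regular solution of the infinite horizon equations.*

(c) *If $\alpha\ge e^{-1/(5L)}$, the optimal infinite horizon matrices $P_t^*=Q_t(\alpha\dot v_{t+1}^*)$ satisfy*
$$E\,h(P_t^*\cdots P_{n-1}^*)\le2N\lambda^{n-t}.$$

PROOF. Put $S=250D$ and $\Lambda(x)=e^{\mathrm{sp}(x)/S}$. Assume first that $\alpha\ge e^{-1/(5L)}$. Lemma 3 applies to every block of length $L$, with $\eta\le0.004+0.002+0.004=0.01$. We claim that for all $u$ and $w$,
$$E\big[\mathrm{sp}(\Pi(u)w)\,\Lambda(F(u))\big]\le\tfrac12\,\mathrm{sp}(w)\,\Lambda(u). \tag{11}$$
It suffices to take $w\in[0,1]^N$ with $\mathrm{sp}(w)=1$, so that $\mathrm{sp}(\Pi(u)w)\le1$.

Suppose $\mathrm{sp}(u)\le S$. Then $\mathrm{sp}(F(u))\le S+\mathrm{sp}(F(0))$, and Jensen's inequality gives $E\Lambda(F(u))^2\le e^{2+2D/S}<9$. Since $\Lambda-1\le\rho\Lambda$ and $\rho^2\le\rho$, Lemma 3(a) and the Cauchy–Schwarz inequality give
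$$E\Lambda(F(u))-1\le3\sqrt\eta\le0.3 .$$
By Lemma 3(b), the left side of (11) is at most $0.09+0.3<\frac12$.

Suppose $\mathrm{sp}(u)>S$, and put $u'=Su/\mathrm{sp}(u)$. Then $\mathrm{sp}(F(u))\le\mathrm{sp}(u)-S+\mathrm{sp}(F(u'))$. The left side of (11) is therefore at most $1.3e^{-1}\Lambda(u)<\frac12\Lambda(u)$. This proves (11).

Apply (11) to $\lfloor(n-t)/L\rfloor$ consecutive blocks, working backward from $n$ and conditioning each time on the later shocks. The remaining transition matrices do not increase the span. Hence
$$E\,\mathrm{sp}(\Pi_t^n(u)w)\le2\lambda^{n-t}\,\mathrm{sp}(w)\,\Lambda(u). \tag{12}$$
By (2), each component of $\alpha^{n-t}\Pi_t^n(su)u$ is a subgradient of the corresponding component of the convex function $s\mapsto v_t^n(su)$. Thus
$$v_t^n(u)-v_t^n=\alpha^{n-t}\int_0^1\Pi_t^n(su)u\,ds,$$
and (12) gives
$$E\,\mathrm{sp}(v_t^n(u)-v_t^n)\le2\beta^{\,n-t}\,\mathrm{sp}(u)\,\Lambda(u). \tag{13}$$
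For $\alpha<e^{-1/(5L)}$, (13) follows from discounting alone.

(a) For $n'>n$ we have $v_t^{n'}=v_t^n(u)$, where $u=v_n^{n'}$ is independent of $\xi_t,\ldots,\xi_{n-1}$. Also $xe^{x/S}\le De^{x/D}$ for $x\ge0$. So (13) gives
$$E\,\mathrm{sp}(v_t^{n'}-v_t^n)\le2eD\beta^{\,n-t}\le6D\beta^{\,n-t}.$$
Summing with $n'=n+1$ proves almost sure convergence. Letting $n'\to\infty$ proves the stated bound, by Fatou's lemma. For $\gamma>\beta$, the series $\sum_n\gamma^{-n}\mathrm{sp}(v_t^n-\dot v_t^*)$ has finite mean, which gives the last assertion.

(b) The limits solve the equations by continuity. Two applications of Fatou's lemma give $E\liminf_t\mathrm{sp}(\dot v_t^*)\le D$, so the solution is regular. By (13), almost surely $\mathrm{sp}(v_t^n(u)-v_t^n)\to0$ for every $t$ and every rational $u$. By nonexpansiveness, this convergence is uniform on sets of bounded span. A regular solution satisfies $x_t=\dot v_t^n(x_n)$, with $x_n$ bounded along a subsequence. Hence $x_t=\dot v_t^*$.

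(c) The product equals $\Pi_t^n(\dot v_n^*)$. The vector $\dot v_n^*$ is independent of the shocks before period $n$, and $E\Lambda(\dot v_n^*)\le e^{D/S}<2$ by Fatou's lemma. If $1_j$ is the $j$th unit vector, then $h(P)\le\frac12\sum_j\mathrm{sp}(P1_j)$. Now use (12). Q.E.D.

COROLLARY 2.1. *There is an absolute constant $c>0$ such that, if $\alpha\le1$ and the relative values are bounded by $D$, then*
$$E\,\mathrm{sp}(v_t^n-\dot v_t^*)\le6D\exp\Big(-\frac{c\,\sigma^2(n-t)}{ND^2}\Big)$$
*for normal shocks. For uniform shocks the same holds with $N^2$ in place of $N$.*

PROOF. The variable $\xi_t(1)-\xi_t(2)$ is symmetric, so $D\ge E\,\mathrm{sp}(v_t^{t+1})\ge E|\xi_t(1)-\xi_t(2)|\ge\sigma/3$. Hence $L$ in (10) is at most an absolute multiple of $JD^2$. Q.E.D.

Rewards that grow faster than they are discounted correspond to $\alpha>1$ [16]. A small excess of growth can be allowed.

THEOREM 3. *Let the shocks be of type $(J,p)$, let $\mathrm{sp}(v_t^n)\le D$ almost surely for all $t\le n$, and let $1<\alpha\le e^{1/(5L)}$. Then $\beta=\alpha\lambda<1$, and conclusions* (a) *and* (c) *of Theorem 2 hold.*

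PROOF. We have $\alpha\lambda<1$ because $\frac15<\log2$. Take $S=250D$, so that again $\eta\le0.01$. For $n'>n$ put $K_s=\mathrm{sp}(v_s^{n'}-v_s^n)$. Then $K_s\le2D$ and $K_n\le D$. For $s+L\le n$, condition on the shocks from period $s+L$ on, and apply Lemma 3(c) with $u=v_{s+L}^n$ and $K=K_{s+L}$. This gives $EK_s\le\frac12\alpha^LEK_{s+L}$. Since $K_s\le\alpha K_{s+1}$ always, $EK_t\le2D(\alpha\lambda)^{n-t}$, and (a) follows as before. For (c), note that $\mathrm{sp}(\dot v_s^*)\le D$ for all $s$, and iterate Lemma 3(b). Q.E.D.

## 5. Necessary and Sufficient Conditions, Policy Convergence

In the undiscounted problem, boundedness is also necessary. Moreover, it follows from a bound at a single horizon length. Put
$$d(\ell)=\sup_tE\,\mathrm{sp}(v_t^{t+\ell}).$$

THEOREM 4. *Let $\alpha=1$ and let the shocks be of type $(J,p)$. Suppose that, for some $M$, the one-period values satisfy $E\exp(\mathrm{sp}(v_t^{t+1})/M)\le e$ for all $t$. The following are equivalent.*

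(a) *The limits $\dot v_t^*$ exist almost surely, and there are $C<\infty$ and $\gamma<1$ with $E\,\mathrm{sp}(v_t^n-\dot v_t^*)\le C\gamma^{n-t}$ for all $t\le n$.*

(b) $\sup_\ell d(\ell)<\infty$.

(c) *$d(\ell)\le0.01\sqrt{p\ell/J}$ for at least one $\ell\ge40/p$.*

(d) *The relative values are bounded by some $D$.*

PROOF. If (a) holds, the case $n=t$ gives $E\,\mathrm{sp}(\dot v_t^*)\le C$, and so $d(\ell)\le2C$. Clearly (b) implies (c), and (d) implies (a) by Theorem 2.

Assume (c). In Lemma 3 take block length $\ell$ and $S=0.1\sqrt{p\ell/J}$, so that $\eta\le0.3$. Given $u$, let $u'=u$ if $\mathrm{sp}(u)\le S$, and $u'=Su/\mathrm{sp}(u)$ otherwise. Put $Y=\mathrm{sp}(F(u'))$. By nonexpansiveness,
$$\mathrm{sp}(F(u))\le(\mathrm{sp}(u)-S)^++Y,\qquad Y\le S+\mathrm{sp}(F(0))\le S+\sum_{s=t}^{t+\ell-1}\mathrm{sp}(v_s^{s+1}).$$
Lemma 3(a) gives
$$EY=E\min(Y,S)+E(Y-S)^+\le S\eta+d(\ell)\le0.4S .$$
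Independence gives $Ee^{Y/M}\le e^{S/M+\ell}$. By second order expansion of the exponential, there is $r\in(0,1/M]$, independent of $t$ and $u$, with $Ee^{rY}\le e^{rS/2}$. Therefore
$$Ee^{r\,\mathrm{sp}(F(u))}\le e^{rS/2}+e^{-rS/2}\,e^{r\,\mathrm{sp}(u)} .$$
For $n-t<\ell$ we have $Ee^{r\,\mathrm{sp}(v_t^n)}\le e^\ell$. Iterating the last display bounds $Ee^{r\,\mathrm{sp}(v_t^n)}$ by a constant $B$ for all $t\le n$. By Jensen's inequality, (d) holds with $D=\max(1,\log B)/r$. Q.E.D.

REMARK. The one-period hypothesis holds for normal shocks and bounded $q_{it}$. In that case either (a) holds, or $d(\ell)>0.01\,\sigma\sqrt{\ell/N}$ for every $\ell\ge40$.

We turn to policies. An action is *infinite horizon optimal* in period $t$ if it attains the maximum in $T_t(\alpha\dot v_{t+1}^*)$. Its *opportunity cost* is the amount by which it falls short of that maximum.

THEOREM 5. *Assume the hypotheses of Theorem 2 or Theorem 3. Fix a state $i$ and let $n\ge t+2$.*

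(a) *The largest opportunity cost of an action that is optimal at $(t,i)$ for horizon $n$ has mean at most $6\alpha D\beta^{\,n-t-1}$.*

(b) *Suppose $Z_t(i)$ has $A<\infty$ elements, and that translation by any $a$ changes the law of $\xi_{t+1}$ by at most $\kappa|a|$ in total variation. Then, except with probability at most*
$$2A^2\kappa D\,\beta^{\,n-t-1}/(1-\beta),$$
*the optimal actions at $(t,i)$ for every horizon $n'\ge n$ are exactly the infinite horizon optimal actions.*

One may take $\kappa=\sqrt N/(2\sigma)$ for normal shocks and $\kappa=N/\sigma$ for uniform shocks.

PROOF. The opportunity cost in (a) is at most $\alpha\,\mathrm{sp}(v_{t+1}^n-\dot v_{t+1}^*)$.

For (b), fix $n'$ and two actions $z,z'$, and put $b=P_{it}(z)-P_{it}(z')$. If $b=0$, their ranking does not depend on the horizon. Otherwise condition on $\xi_{t+2},\xi_{t+3},\ldots$. Up to constants, $v_{t+1}^{n'}=y+\xi_{t+1}$ and $\dot v_{t+1}^*=y^*+\xi_{t+1}$, with $y$ and $y^*$ fixed. The two rankings differ only if $b\xi_{t+1}$ lies in a fixed interval of length
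$$|b(y-y^*)|\le\tfrac12\|b\|_1\,\mathrm{sp}(y-y^*).$$
Translating $\xi_{t+1}$ by multiples of the sign vector of $b$ shows that the distribution function of $b\xi_{t+1}$ has Lipschitz constant $\kappa/\|b\|_1$. So the rankings differ with probability at most $3\kappa D\beta^{\,n'-t-1}$. Sum over $n'$ and over pairs of actions. Q.E.D.

## 6. Sharpness of the Rate

The dependence on $N$, $D$ and $\sigma$ in Corollary 2.1 is attained by a choice between two technologies with a switching cost.

THEOREM 6. *Let $N$ be even and $\alpha=1$.*

(a) *For normal shocks and any $D\ge6\sigma\sqrt{\log N}$, there is a problem with two actions per state and relative values bounded by $D$ such that*
$$E\,\mathrm{sp}(v_t^n-\dot v_t^*)\ge c_0D\exp\Big(-\frac{8\pi^2\sigma^2(n-t)}{ND^2}\Big)\qquad\text{for all }n>t,$$
*where $c_0>0$ is an absolute constant.*

(b) *For uniform shocks and any $D\ge2\sigma$, there is a problem with deterministic transitions and relative values bounded by $D$ such that $E\,\mathrm{sp}(v_t^n-\dot v_t^*)\ge D/48$ whenever $0<n-t\le N^2D^2/(256\sigma^2)$.*

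PROOF. Divide the states into two groups of equal size. Staying in a group is free, and changing group costs $K=D/2$. In (a) the next state is uniformly distributed over the chosen group. In (b) the decision-maker chooses it.

In both cases $T_tv_{t+1}^n$ is constant on each group. Let $Y_t^n$ be its value on the first group less its value on the second. Let $\phi(x)=\max(-K,\min(x,K))$. Since $\max(x,y-K)-\max(y,x-K)=\phi(x-y)$,
$$Y_{n-1}^n=0,\qquad Y_t^n=\phi(Y_{t+1}^n+\zeta_{t+1}). \tag{14}$$
Here $\zeta_s$ is the difference between the two group means of $\xi_s$ in (a), and between the two group maxima in (b). The $\zeta_s$ are independent and symmetric.

We have $\mathrm{sp}(v_t^n)\le K+\mathrm{sp}(\xi_t)$. In (b) this is at most $D$. In (a), summing over pairs of states gives $E\exp(\mathrm{sp}(\xi_t)\sqrt{\log N}/\sigma)\le N^3$. Jensen's inequality then gives $Ee^{\mathrm{sp}(\xi_t)/D}\le e^{1/2}$. So in both cases the relative values are bounded by $D$. The limits $Y_t^*$ exist by Theorem 2, and $\mathrm{sp}(v_t^n-\dot v_t^*)=|Y_t^n-Y_t^*|$.

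Let $\mathcal A$ be the event that all partial sums of $\zeta_{n-1},\zeta_{n-2},\ldots,\zeta_{t+1}$ lie in $[-K/2,K/2]$. The map from $Y_{n-1}$ to $Y_t$ defined by the recursion in (14) is nondecreasing. On $\mathcal A$ its restriction to $[0,K/2]$ is a translation. Since $Y_{n-1}^*$ is independent of $\mathcal A$,
$$E|Y_t^n-Y_t^*|\ge\tfrac12K\,\Pr(\mathcal A)\,\Pr(Y_{n-1}^*\ge K/2). \tag{15}$$
Put $W_k=\zeta_n+\cdots+\zeta_{n+k-1}$. From $\phi(x)\ge\min(x,K)$ we get, for every $r\ge1$,
$$Y_{n-1}^*\ge\min(K,\ K+W_1,\ \ldots,\ K+W_{r-1},\ W_r-K).$$
Thus $Y_{n-1}^*\ge K/2$ on the event $\mathcal B$ that $W$ reaches $3K/2$ before falling below $-K/2$.

In (a), $\zeta_s$ is normal with variance $4\sigma^2/N\le K^2$, and the partial sums are samples of a Brownian motion. One sampling time lies in $[K^2,2K^2]$. By scaling, $\Pr(\mathcal B)$ is at least the probability that a standard Brownian motion $B$ stays above $-\frac12$ on $[0,1]$ and above $\frac32$ on $[1,2]$. This is a positive absolute constant. Stopping the martingale $\cos(\pi B_s/K)\exp(\pi^2s/(2K^2))$ shows that $B$ stays in $[-K/2,K/2]$ until time $\tau$ with probability at least $\exp(-\pi^2\tau/(2K^2))$. Take $\tau=4\sigma^2(n-t)/N$ and use (15).

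In (b), $|\zeta_s|\le\sigma\le K$. Optional stopping gives $0\le\frac52K\Pr(\mathcal B)-\frac12K(1-\Pr(\mathcal B))$, so $\Pr(\mathcal B)\ge\frac16$. The maximum of $k$ uniform shocks has variance at most $\sigma^2/k^2$, so $\mathrm{Var}\,\zeta_s\le8\sigma^2/N^2$. In the stated range, Kolmogorov's inequality gives $\Pr(\mathcal A)\ge\frac12$. Now use (15). Q.E.D.

Two further examples show that neither the shocks nor the convexity in (1) can be omitted.

EXAMPLE. Take $N=2$ and $K\ge1$ above, and replace the shocks by nonrandom rewards with $\zeta_s=(-1)^s$. The relative values are bounded, but $Y_t^n=\zeta_{t+1}+\cdots+\zeta_{n-1}$ oscillates with $n$ forever. By Theorem 2, adding normal shocks of any positive variance restores geometric convergence.

EXAMPLE. For $N=2$, let $T_t$ be the composition of the two maps
$$(x,y)\mapsto(\min(x,y+K),\ \max(y,x-K)),\qquad(x,y)\mapsto(\max(x,y-K),\ \min(y,x+K)).$$
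This is the operator of a two-person game. It is monotone and commutes with constants, but it is not convex. It reflects $x-y$ at $\pm K$. With uniform shocks and $\sigma\le K$ we have $\mathrm{sp}(v_t^n)\le2K$. Yet the Jacobian of $u\mapsto v_t^n(u)$ at 0 is almost surely a permutation matrix, so the analogue of (12) is false.

## 7. Compact State Spaces

Morton and Wecker pointed to continuous state spaces as the natural next step. The proof of Theorem 1 extends to them, although we obtain no rate.

Let $\mathcal X$ be a compact metric space, with a reference point in the role of state $N$. Let $T_t:C(\mathcal X)\to C(\mathcal X)$ be monotone, commute with constants, and be pointwise convex.

THEOREM 7. *Let $\alpha=1$, and let the $\xi_t$ be i.i.d. centered Gaussian elements of $C(\mathcal X)$ with full support. Suppose that*

(a) *the laws of $\dot v_t^n$, $t\le n$, form a tight family in $C(\mathcal X)$, and*

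(b) *$E\,\mathrm{sp}(v_t^n(u))\le D+\epsilon_{n-t}\,\mathrm{sp}(u)$ for all $u$ and $t\le n$, where $\epsilon_k\downarrow0$.*

*Then, for each $t$, $\dot v_t^n$ converges in probability in $C(\mathcal X)$ as $n\to\infty$.*

PROOF. Take $t=0$, $0<K\le S$ and $L=2m\le n<n'$. Put $v_s=v_s^n$ and $\Delta_s=v_s^{n'}-v_s^n$, and let $\mathcal F_s$ be generated by all shocks from period $s$ on. For $s\le L$, set $w_s=(\Delta_s-\min\Delta_L)/K$ if $\mathrm{sp}(\Delta_L)\le K$, and $w_s=0$ otherwise. Given $\mathcal F_L$, this is a secant variation. We follow the proof of Theorem 1 with $I=\{m,\ldots,2m-1\}$. Inequalities (5), (6) and (8), and the bound on the sum of variances, are unchanged.

In place of (7), hypothesis (b) gives $E\,\mathrm{sp}(G_s^{\pm S})\le2D+\epsilon_m(D+S)$ for $s\in I$.

To replace (9), fix $\delta>0$. The Cameron–Martin space of the shocks is dense in $C(\mathcal X)$. By (a), it has a finite subset $H$, depending only on $\delta$ and $K$, such that for each $s$, with probability at least $1-\delta$, some $a\in H$ has $\mathrm{sp}(w_s-a)\le\delta$. Let $B$ be the largest Cameron–Martin norm in $H$. By the Cameron–Martin formula, the proof of Lemma 2 applies to $a\in H$ with $B$ in place of $|a|\sqrt J$. The function $g$ of Step 3 satisfies $|g(x)-g(x')|\le\mathrm{sp}(x-x')$. Hence, on the event just described,
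$$|\psi_s'(\theta)-\psi_s'(0)|\le\delta+B\sqrt{\mathrm{Var}(X_s\mid\mathcal F_{s+1})}.$$
The left side never exceeds 1. Averaging as before,
$$E\,\mathrm{sp}(w_0)\le4\delta+2BS/\sqrt m+\big(4D+2\epsilon_m(D+S)\big)/S .$$
For fixed $K$, this is made arbitrarily small by choosing $\delta$ small, $S$ large, and then $m$ large. Finally, $\mathrm{sp}(\Delta_0)=K\,\mathrm{sp}(w_0)$ except with probability at most $2D/K$. Since $K$ is arbitrary, $\dot v_0^n$ is Cauchy in probability. Q.E.D.

EXAMPLE. Suppose the action set is the same in all states, the law of the next state depends only on $t$ and the action, and the rewards are uniformly bounded and equicontinuous in the state. This is the case when a production level is reset each period at an adjustment cost. The functions $T_tx$ are then equicontinuous with bounded span, so (a) and (b) hold.
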